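\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand\keyword[1]{\textit{\textbf{Keywords---}}\textbf{#1}}
\newcommand\up[1]{\textsuperscript{\cite{#1}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{Local Observability of VINS along a Given Motion:\\ Three Features versus Four Non-coplanar Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the Vision-aided Inertial Navigation System (VINS) linearized along one given motion, with continuously tracked unknown features, unknown constant biases, and the camera at the IMU. For any three non-collinear features, we construct an analytic motion along which the gyroscope bias is unobservable, although adding any visible feature off their plane leaves only the four standard unobservable directions. For every non-coplanar set of features and every motion with piecewise continuous input, we compute the unobservable subspace exactly. The gyroscope bias is then observable except in one explicit case, in which the features lie on a horopter with vertical axis and the IMU translates and turns only along and about the vertical. These conclusions fail for some arbitrarily large coplanar scenes. For the Lidar-aided system (LINS), under rotation without a fixed axis, two features always leave only the four standard directions and one feature need not.
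\end{abstract}

\keyword{Vision-aided inertial navigation, observability analysis, degenerate motion, gyroscope bias}

\section{INTRODUCTION}

An estimator for VINS or LINS receives only the IMU input that the platform happens to produce. The rank condition\up{HK} describes the directions that \emph{no} input can reveal. For VINS these are the three global translations and the rotation about gravity.\up{Mar12,Hesch} Li\up{Li} proved this at every state where two features have non-parallel bearings, and proved it for LINS with one feature. We determine how far this statement extends to the system linearized along one given motion.

Several motions are known to add unobservable directions, among them constant local acceleration and pure translation,\up{WR} and motion towards a feature.\up{YH} Huai, Lin and Zhang\up{HLZ} point out that such analyses do not establish that all the directions have been found, and they treat three prescribed classes of motion symbolically. Martinelli\up{Mar14} gives conditions on the trajectory and the features for a unique solution. He allows an accelerometer bias, but takes the rotation supplied by the gyroscope as correct. Hernandez, Tsotsos and Soatto\up{HTS} allow both biases, but assume features in general position and sufficient excitation. The difficulty in removing these assumptions is that images alone need not determine the rotation, since calibrated cameras have critical configurations even for many views.\up{KH}

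We prove a lower bound and a matching classification.
\begin{itemize}
\item \emph{Three features are too few.} Every non-collinear triple has an unobservable gyroscope bias along some motion on which every non-coplanar scene has only the four standard directions (Theorem \ref{three}). The hypothesis of \cite{Li} holds throughout this motion.
\item \emph{Any four non-coplanar features are enough, with one exception.} The gyroscope bias is observable along every motion outside one explicit family (Theorem \ref{gyro}), which is empty for almost every scene. This yields the whole unobservable subspace for every non-coplanar scene, with no assumption of genericity, excitation or analyticity (Theorems \ref{zero} and \ref{main}).
\end{itemize}
To our knowledge, neither result was known. The main step of the classification shows that an invisible gyroscope bias confines the camera to an algebraic curve, and then tests the inertial equations at the complex poles of the attitude error. Coplanar scenes are treated in Theorem \ref{planar}, and a short comparison with LINS comes last. All results concern first-order observability. We make no claim about distant states with the same output.

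\section{SYSTEM MODEL}

We use the model of \cite{Li}. Let $R\in SO(3)$ be the rotation from the IMU frame to the global frame, $x$ the global position of the IMU, and $\ell_1,\dots,\ell_N$ the distinct global positions of the features. Denote $p_j=\ell_j-x$, and let $[y]$ be the matrix of $y\times(\cdot)$. The kinematic model is
\begin{equation}\label{model}
\dot R=R[\omega-b_g],\qquad \ddot x=g+R(a-b_a),\qquad \dot b_g=\dot b_a=0,\qquad \dot\ell_j=0 .
\end{equation}
Gravity $g\ne0$ is known, and the unit of length is chosen so that $|g|=1$. The global angular velocity is $\Omega=R(\omega-b_g)$. LINS observes $R^Tp_j$. VINS observes its first two coordinates divided by the third, the depth.

A \emph{motion} is a solution of (\ref{model}) on a compact interval $I$ of positive length, with piecewise continuous input $(\omega,a)$. In VINS every feature must be \emph{visible}, that is, have nonzero depth on $I$. Equations containing second derivatives are understood away from the jumps of the input.

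Fix the input and perturb the state by $\delta R=[\phi]R$, $\delta x=\xi$, $\delta b_g=\beta$, $\delta b_a=\alpha$ and $\delta\ell_j=m_j$. Then $\alpha,\beta,m_j$ are constant, and
\[
\dot\phi=-R\beta,\qquad \ddot\xi=\phi\times(\ddot x-g)-R\alpha,\qquad \delta(R^Tp_j)=R^T(m_j-\xi-\phi\times p_j).
\]
Denote
\begin{equation}\label{defs}
\begin{gathered}
u=\dot\phi,\qquad \rho=\xi-\phi\times x,\qquad w=\dot\xi-\phi\times\dot x=\dot\rho+u\times x,\\
G=\dot w+u\times\dot x=\ddot\rho+2u\times\dot x+\dot u\times x,\qquad F=G+\phi\times g .
\end{gathered}
\end{equation}
The linearized dynamics become
\begin{equation}\label{imu}
u=-R\beta,\qquad F=-R\alpha .
\end{equation}
The linearized VINS output vanishes if and only if there are real functions $\lambda_j$ with
\begin{equation}\label{vis}
m_j-\xi-\phi\times p_j=m_j-\rho-\phi\times\ell_j=\lambda_jp_j\qquad(\forall j).
\end{equation}
For LINS the condition is (\ref{vis}) with $\lambda_j=0$.

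Let $\cN$ be the space of initial perturbations for which (\ref{imu}) and (\ref{vis}) hold on $I$. It is the nullspace of the observability Gramian. We say that \emph{the gyroscope bias is observable} if $\beta=0$ for every element of $\cN$.

The four standard directions span the subspace $\cN_0\subset\cN$ on which $\alpha=\beta=0$, $\lambda_j=0$, $\phi$ is a constant multiple of $g$, and $\rho$ is constant. If $\cN=\cN_0$, finitely many observations have a Jacobian of rank $3N+11$. By the implicit function theorem, they determine the state locally up to translation and rotation about $g$.

The following space depends on the motion but not on the features:
\begin{equation}
\cE=\{(\sigma,h,\alpha)\in\mathbb R\times\mathbb R^3\times\mathbb R^3:\ h\cdot g=0,\ \ \sigma\ddot x+h+R\alpha=0\text{ on }I\}.
\end{equation}
It is nonzero, for example, under constant local acceleration and under pure translation.

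\begin{lemma}\label{excite}
If the input is smooth near an instant at which $\Omega\cdot\dddot x\neq0$ and $\Omega\cdot g\ne0$, then $\cE=0$.
\end{lemma}

\begin{proof}
Differentiation gives $\sigma\dddot x+\Omega\times R\alpha=0$. The inner product with $\Omega$ gives $\sigma=0$. Then $R\alpha=-h$ and $\Omega\times h=0$. Since $h$ is horizontal and $\Omega$ is not, $h=\alpha=0$.
\end{proof}

\section{OBSERVABILITY OF VINS WITH NON-COPLANAR FEATURES}

Inner and cross products are extended bilinearly to $\mathbb C^3$, and $|\cdot|$ is the Hermitian norm. A vector $z\neq0$ is \emph{isotropic} if $z\cdot z=0$. Such vectors form a smooth conic in $\mathbb{CP}^2$, and none is a multiple of a real vector. In a real right-handed orthonormal frame $e_1,e_2,e_3$, denote $y_\pm=y_1\pm\ii y_2$. Then
\begin{equation}\label{pm}
\begin{gathered}
y\cdot z=\tfrac12(y_+z_-+y_-z_+)+y_3z_3,\\
(y\times z)_\pm=\pm\ii(y_3z_\pm-y_\pm z_3),\qquad (y\times z)_3=\tfrac{\ii}{2}(y_+z_--y_-z_+).
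\end{gathered}
\end{equation}

We begin with a classical fact about pose estimation from three points.

\begin{lemma}\label{p3p}
Let $\ell_1,\ell_2,\ell_3$ be non-collinear and $x\in\mathbb R^3$. The solutions $(\kappa,d,\eta)$ of
\begin{equation}\label{hom}
\kappa_jp_j+d\times p_j+\eta=0\qquad(j=1,2,3)
\end{equation}
form a space of dimension at most one. For almost every $x$ this space is zero.
\end{lemma}

\begin{proof}
Subtract equations $j$ and $k$, and take the inner product with $\ell_{jk}=\ell_j-\ell_k$:
\[
(\ell_{jk}\cdot p_j)\kappa_j-(\ell_{jk}\cdot p_k)\kappa_k=0 .
\]
The two coefficients add up to $|\ell_{jk}|^2$, so each of these three equations is nontrivial. No unknown occurs in all three, so their rank is at least two. Also $\kappa$ determines the solution, because $\kappa=0$ gives $d\times\ell_{jk}=0$ for all $j,k$, and hence $d=\eta=0$.

If $x$ is equidistant from the features, the equations read $\kappa_j+\kappa_k=0$, so $\kappa=0$. Thus the determinant of (\ref{hom}) is a nonzero polynomial in $x$.
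\end{proof}

In the rest of this section the features are not coplanar, and they are numbered so that $\ell_1,\dots,\ell_4$ are affinely independent. Until Theorem \ref{vertical} is proved, we fix an element of $\cN$ with $|\beta|=1$ and use only these four features.

Regard (\ref{vis}) as a polynomial system in complex unknowns $(x,\phi,\rho,\lambda)$, with the $m_j$ fixed. For four vectors $y_j$, let $\nabla y$ be the unique matrix with $y_j-y_k=(\nabla y)(\ell_j-\ell_k)$. Write $\lambda_j=\mu+\nu\cdot\ell_j$, and denote
\[
A=\nabla m,\quad B(\nu)=\nabla\big((\nu\cdot\ell)\ell\big),\quad K_0=\nabla(\ell\times m),\quad K(\phi)=\nabla\big(\ell\times(\phi\times\ell)\big).
\]
Here $A$ and $K_0$ are real constants, and $B$ and $K$ are linear maps with real coefficients. Applying $\nabla$ to (\ref{vis}), and to its consequence $p_j\times(m_j-\rho-\phi\times\ell_j)=0$, gives
\begin{align}
A-[\phi]&=B(\nu)+\mu\,\mathrm{Id}-x\nu^T,\label{first}\\
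[\rho]+[x][\phi]&=[x]A+K(\phi)-K_0 .\label{second}
\end{align}
We have $[x][\phi]=\phi x^T-(x\cdot\phi)\mathrm{Id}$. For $x,\phi\ne0$ its symmetric part is nonzero, because $\phi x^T+x\phi^T$ has rank one or two. Compactness of the unit spheres and (\ref{second}) therefore give
\begin{equation}\label{bound}
|x||\phi|+|\rho|\le C(1+|x|+|\phi|)
\end{equation}
for all complex solutions. Here and below, $C$ denotes a constant.

\begin{lemma}\label{curve}
Every interval on which $x$ is not constant has a subinterval on which $\dot x\ne0$ and $(x,\phi,\rho,\lambda)$ stays in the smooth part of an irreducible algebraic curve of solutions of (\ref{vis}).
\end{lemma}

\begin{proof}
By (\ref{first}),
\begin{equation}\label{conic}
(z\cdot x)(z\cdot\nu)=z^TB(\nu)z-z^TAz\qquad\text{for all isotropic }z .
\end{equation}
The conic is not contained in two lines. Hence the maximum modulus of the left side over isotropic $z$ with $|z|=1$ is at least a positive constant times $|x||\nu|$.

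Let $Z_0$ be the set of $x$ for which (\ref{conic}), with $A$ replaced by $0$, has a solution $\nu\neq0$. It is constructible by Chevalley's theorem, and bounded because $|x||\nu|\le C|\nu|$. So it is finite. (For generic features, the finiteness of the singular positions in four-point pose estimation is known.\up{P4P})

For $x\notin Z_0$, system (\ref{vis}) has at most one solution. Indeed, the difference of two solutions has $\nu=0$. It then has $-[\phi]=\mu\,\mathrm{Id}$ by (\ref{first}), so $\phi,\mu,\lambda,\rho$ all vanish.

Pass to a subinterval on which $\dot x\neq0$ and $x\notin Z_0$. If $z^TAz$ vanished on the whole conic, we would have $\nu=0$ on this subinterval. Then $\phi$ would be constant by (\ref{first}), although $|u|=1$. So $z^TAz$ has finitely many zeros on the conic.

Let $Z$ be the constructible set of $x$ for which (\ref{vis}) is solvable. Take a sequence of solutions with $|x|\to\infty$ and $x/|x|\to b$. Since $|x||\nu|\le C(|\nu|+1)$, we have $\nu\to0$, and $|x|\nu\to b'$ along a subsequence. In the limit, $z^TAz=-(z\cdot b)(z\cdot b')$ on the conic. Thus the line $z\cdot b=0$ is a chord or tangent that meets the conic only at zeros of $z^TAz$. There are finitely many such lines. Hence the closure of $Z$ in $\mathbb{CP}^3$ has finitely many points at infinity, and $\dim Z\le1$.

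By uniqueness, the solutions with $x\notin Z_0$ lie in an algebraic set of dimension at most one. Shrink the interval to avoid its isolated and singular points.
\end{proof}

On the compact Riemann surface of this curve, $x,\phi,\rho,\lambda$ are meromorphic. The quadratic differential $d\phi\cdot d\phi$ equals $dt^2$ along the arc traced by the motion. On this surface or on a connected double cover, it is the square of a meromorphic one-form $\tau$. Call the resulting compact surface $X$. After shrinking and lifting the arc and choosing the sign of $\tau$, we have $\tau=dt$ along the arc.

The derivation $Df=df/\tau$ extends the time derivative to $X$. So (\ref{defs}) defines meromorphic $u,\xi,w,G,F$ on $X$. By (\ref{imu}) and the identity theorem,
\begin{equation}\label{gram}
u\cdot u=1,\qquad F\cdot u=\alpha\cdot\beta,\qquad F\cdot F=|\alpha|^2\qquad\text{on }X,
\end{equation}
and $F\equiv0$ if $\alpha=0$.

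Let $P\in X$ be a pole of $\phi$, and $\zeta$ a local coordinate vanishing at $P$. Write $\ord$ for the order of vanishing at $P$; the order of a vector is the least order of its components. By (\ref{bound}), $x$ is holomorphic at $P$, and
\begin{equation}\label{lead}
\phi=d\,\zeta^{-n}+\cdots,\qquad \xi=\eta\,\zeta^{-n}+\cdots,\qquad \ord\rho\ge-n,
\end{equation}
where $n\ge1$, $d\neq0$, and $\eta$ may be zero.

\begin{lemma}\label{iso}
Suppose that $d$ is isotropic, and choose the frame so that $d$ is a multiple of $e_1+\ii e_2$. Then
\[
\eta_+\ne0\qquad\text{and}\qquad\ord\phi_3\ge\min(\ord\phi_+,0).
\]
\end{lemma}

\begin{proof}
The frame exists because $\operatorname{Re}d$ and $\operatorname{Im}d$ are orthogonal and have equal length. In it $d_+=d_3=0$, so $\phi_+$ and $\phi_3$ are $o(|\phi_-|)$ at $P$.

If $p_j(P)\ne0$, then (\ref{vis}) gives $\ord\lambda_j\ge-n$, and the coefficient $\kappa_j$ of $\zeta^{-n}$ in $\lambda_j$ satisfies
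\begin{equation}\label{top}
\kappa_jp_j(P)+d\times p_j(P)+\eta=0 .
\end{equation}
Suppose that $x(P)$ is one of the four features. Then it is real, and Lemma \ref{p3p} applied to the other three makes $d$ a multiple of a real vector. This is impossible, so (\ref{top}) holds for all four features.

The $+$ component of (\ref{top}) is $\kappa_jp_{j+}(P)=-\eta_+$. At most two features have $p_{j+}(P)=0$, since such features lie on one line parallel to $e_3$. At most one has $\kappa_j=0$, since two would give $d\times(\ell_j-\ell_k)=0$. Hence $\eta_+\neq0$.

Now omit the index $j$. By (\ref{vis}), $y=\phi\times p+\xi-m$ is parallel to $p$. Expanding $p_+y_3-p_3y_+=0$ and $p_+y_--p_-y_+=0$ with (\ref{pm}) gives
\begin{align*}
-\tfrac{\ii}{2}\phi_-p_+^2-\ii\phi_3p_+p_3+\xi_3p_+-\xi_+p_3&=O(1+|\phi_+|),\\
\ii\phi_-p_+p_3+\xi_-p_+-\xi_+p_-&=O(1+|\phi_+|+|\phi_3|).
\end{align*}
By affine independence there are constants $c_j$ with $\sum c_j=\sum c_j\ell_{j+}=\sum c_j\ell_{j3}=0$ and $\sum c_j\ell_{j-}=1$. Then $\sum c_jp_{j+}=\sum c_jp_{j3}=0$ and $\sum c_jp_{j-}=1$. Moreover $S_0=\sum c_jp_{j+}^2=\sum c_j\ell_{j+}^2$ is a constant, and $S=\sum c_jp_{j+}p_{j3}$ is holomorphic at $P$. Summing the two relations with the weights $c_j$,
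\[
\tfrac12S_0\phi_-+S\phi_3=O(1+|\phi_+|),\qquad \ii S\phi_--\xi_+=o(|\phi_-|).
\]
The first relation forces $S_0=0$. The second gives $S(P)\neq0$, because $\eta_+\ne0$. So $\phi_3=O(1+|\phi_+|)$.
\end{proof}

\begin{theorem}\label{vertical}
If the features are not coplanar, every element of $\cN$ with $|\beta|=1$ has $u\equiv g$ or $u\equiv-g$ on $I$.
\end{theorem}

\begin{proof}
Since $u$ is a continuous unit vector, it suffices to show that every interval contains a subinterval on which $u\times g=0$.

Suppose first that $x$ is constant on the interval. Differentiating (\ref{vis}) shows that $(\dot\lambda,u,\dot\xi)$ solves (\ref{hom}). By Lemma \ref{p3p} and $|u|=1$, both $u$ and $\dot\xi$ are constant. So $G=0$, and the affine function $F=\phi\times g$ has constant length. Hence $u\times g=0$.

Otherwise construct $X$ as above. We show that $\phi\times g$ has no pole on $X$. It is then constant, which completes the proof.

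Let $P$ be a pole of $\phi$, as in (\ref{lead}). Define the integer $r$ by writing $\tau$ as $\zeta^{-r-1}d\zeta$ times a function of order zero. For $f\not\equiv0$,
\begin{equation}\label{rule}
\ord Df=\ord f+r\ \ \text{ if }\ord f\ne0,\qquad \ord Df>r\ \ \text{ if }\ord f\ge0 .
\end{equation}
So $u$ has order $r-n$, with leading coefficient parallel to $d$. Since $u\cdot u=1$, we have $r=n$ if $d$ is not isotropic, and $r<n$ if it is.

\emph{Case 1: $d$ is not isotropic.} Then $x$, $u$ and $w=D\rho+u\times x$ are holomorphic at $P$. By (\ref{rule}), $\ord G>n$. Take $e_3=g$, so that
\[
F_\pm=G_\pm\mp\ii\phi_\pm,\qquad F_3=G_3 .
\]
Suppose that $\phi_-$ has a pole of order $k$, where $1\le k\le n$. Then so has $F_-$, and therefore $\alpha\ne0$. The product $F_+F_-=|\alpha|^2-G_3^2$ has order zero. So $\ord F_+=k$, and $\ord\phi_+=k$ because $\ord G>k$. Now
\[
F\cdot u=G\cdot u+\tfrac{\ii}{2}\,\phi_-^2\,D(\phi_+/\phi_-).
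\]
The last term has order exactly $n$, and $G\cdot u$ has larger order. So $F\cdot u$ is not constant, contradicting (\ref{gram}). The same argument applies to $\phi_+$. Thus $\phi\times g$ is holomorphic at $P$.

It remains to exclude isotropic $d$. Use the frame of Lemma \ref{iso}. By (\ref{rule}), $w=D\xi-\phi\times Dx$ has order $r-n<0$, with leading coefficient a nonzero multiple of $\eta$. Likewise $G=Dw+u\times Dx$ has order $2r-n$, with leading coefficient a nonzero multiple of $\eta$. Since $\eta\cdot d=\frac12\eta_+d_-\ne0$,
\begin{equation}\label{ordG}
\ord G=\ord G_+=2r-n,\qquad \ord(G\cdot u)=3r-2n .
\end{equation}

\emph{Case 2: $d$ is isotropic and $r\le0$.} The leading coefficients of $u$ and $\phi$ are parallel. So $(\phi\times g)\cdot u$ has order greater than $r-2n\ge3r-2n$. By (\ref{ordG}), $F\cdot u$ has a pole, contradicting (\ref{gram}).

\emph{Case 3: $d$ is isotropic and $0<r<n$.} Now $\ord G>-n$. The coefficient of $\zeta^{-2n}$ in $F\cdot F$ is $(d\times g)\cdot(d\times g)=-(d\cdot g)^2$, and it must vanish. Hence $g=\pm e_3$. It follows that $F_3=G_3$ and $\ord F_-=-n$. From $F_+F_-=|\alpha|^2-G_3^2$,
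\[
\ord F_+\ge\min(n,\,4r-n)>2r-n .
\]
Since $F_+-G_+$ is a nonzero constant multiple of $\phi_+$, (\ref{ordG}) and Lemma \ref{iso} give
\[
\ord\phi_+=2r-n,\qquad\ord\phi_3\ge\min(2r-n,\,0).
\]
Consider $u\cdot u=u_+u_-+u_3^2$. If $2r<n$, the first term has order $4r-2n<0$ and the second has order at least $6r-2n$. So $u\cdot u$ has a pole. If $2r\ge n$, then $\phi_+$ and $\phi_3$ are holomorphic. The first term then has order greater than $2r-n\ge0$, and the second has order greater than $2r$. So $u\cdot u$ vanishes at $P$. Both contradict $u\cdot u=1$.
\end{proof}

Next we find the motions for which $u\equiv g$ occurs. Call a motion, together with its features, \emph{exceptional} if $R^Tg$ is constant and there are $x_*,\eta\in\mathbb R^3$, real numbers $c,\kappa_1,\dots,\kappa_N$, and a real $t_0\notin I$ such that
\begin{equation}\label{exc}
\eta+g\times(\ell_j-x_*)=\kappa_j(\ell_j-x_*)\quad(\forall j),\qquad x(t)=x_*+\frac{c}{t-t_0}\,g .
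\end{equation}
The value $c=0$ is allowed. The first condition places the features on a \emph{horopter} with vertical axis. Horopters are the classical critical curves of pose estimation, and they occur in the observability of a motionless camera with known features.\up{HS}

For example, $g=e_3$, $x_*=0$ and $\eta=(1,0,1)$ give the twisted cubic
\[
\ell(\kappa)=\Big(\frac{\kappa}{\kappa^2+1},\ \frac1{\kappa^2+1},\ \frac1\kappa\Big).
\]
No four of its points are coplanar. A camera on the $e_3$-axis looking along $e_2$ sees all of them at positive depth and without occlusion. So exceptional motions exist for every $N$.

\begin{theorem}\label{gyro}
If the features are not coplanar, the gyroscope bias is unobservable if and only if the motion is exceptional. In that case the values of $\beta$ on $\cN$ are exactly the multiples of $R^Tg$.
\end{theorem}

\begin{proof}
Let the motion be exceptional, and put the origin at $x_*$. Take
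\begin{equation}\label{extra}
\phi=(t-t_0)g,\quad\rho=(t-t_0)\eta,\quad m_j=c\kappa_jg,\quad\beta=-R^Tg,\quad\alpha=0 .
\end{equation}
Then $F=2g\times\dot x=0$, and (\ref{vis}) holds with $\lambda_j=-(t-t_0)\kappa_j$. So (\ref{extra}) belongs to $\cN$.

Conversely, take an element of $\cN$ with $\beta\ne0$. By Theorem \ref{vertical} it can be scaled so that $\phi=\phi_0+tg$. Then $R^Tg=-\beta$ is constant, which also proves the last assertion. Take $e_3=g$ and absorb $\phi_0\times\ell_j$ into $m_j$. With $f=\phi_0\times g$,
\begin{equation}\label{vert}
m_j-\rho-t\,g\times\ell_j=\lambda_jp_j,\qquad F=\ddot\rho+2g\times\dot x+f .
\end{equation}

\emph{The path is rational.} Use (\ref{second}) with $\phi=tg$ and the new $m_j$. The real linear map that takes $x$ to the symmetric part of $[x][g]$ is injective. Applying a left inverse to the symmetric part of (\ref{second}) gives $tx=Lx+tx_*+b_0$, with a constant real $3\times3$ matrix $L$ and constant real vectors $x_*,b_0$. Hence
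\[
x=x_*+(t\,\mathrm{Id}-L)^{-1}(b_0+Lx_*)
\]
on $I$, apart from removable singularities. By the skew part of (\ref{second}), $\rho$ is an affine function of $t$, $x$ and $tx$, and hence of $t$ and $x$.

So $x$, $\rho$ and $F$ extend to rational functions of $t$, whose finite poles are eigenvalues of $L$. As $t\to\infty$, we have $x\to x_*$ and $F\to f$. The constant $F\cdot u=\ddot\rho_3$ is therefore zero. Thus $\rho_3$ is affine in $t$, and $|F_+|=|\alpha|$ on the real axis.

\emph{The function $F_+$ is constant.} Suppose it is not. Then $|f_+|=|\alpha|\neq0$, and $F_+(t)\overline{F_+(\bar t)}=|\alpha|^2$ identically. So the zeros of $F_+$ are the conjugates of its poles, with the same multiplicities, and no pole is real. The matrix $L$ has at most one pair of non-real eigenvalues. Hence
\[
F_+=f_+\Big(\frac{t-\bar t_1}{t-t_1}\Big)^k
\]
for some non-real $t_1$ and some $k\ge1$. Its residue at $t_1$ is $kf_+(t_1-\bar t_1)\ne0$. But $F_+-f_+$ is the derivative of the rational function $\dot\rho_++2\ii x_+$, so it has no residue. Therefore $F_+=f_+$, and
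\begin{equation}\label{int}
\dot\rho_++2\ii x_+\ \text{ is constant.}
\end{equation}

\emph{The path is vertical.} Suppose that $x_+$ has a pole $t_1$ of order $k$. By (\ref{int}) it has no residue, so $k\ge2$. Then $t_1$ is a multiple eigenvalue of $L$, and so it is real. By (\ref{vert}) and (\ref{int}),
\[
\lambda_1=\frac{m_{1+}-\rho_+-\ii t\ell_{1+}}{\ell_{1+}-x_+}\ \sim\ \frac{\rho_+}{x_+}\ \sim\ \frac{2\ii\,(t-t_1)}{k-1}\qquad(t\to t_1).
\]
But this rational function is real on $I$, and hence on the real axis. This is a contradiction. So $x_+$ is constant, and $\rho$ is affine in $t$.

\emph{The motion is exceptional.} Move the origin to $x_*$, which keeps $\rho$ affine. Then $x=s(t)g$ with $s(\infty)=0$. Let $\eta=\dot\rho$, and absorb the constant term of $\rho$ into $m_j$. For all $N$ features,
\begin{equation}\label{last}
m_j-t(\eta+g\times\ell_j)=\lambda_j(\ell_j-sg).
\end{equation}
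Take the cross product with $\ell_j-sg$. The result is an identity between rational functions. Dividing it by $t$ and letting $t\to\infty$ gives $\eta+g\times\ell_j=\kappa_j\ell_j$, with real $\kappa_j$, whenever $\ell_j\ne0$.

Since the features are not coplanar, $\ell_{j+}$ takes at least two distinct nonzero values. Either of them shows that $\eta_+=(\kappa_j-\ii)\ell_{j+}\ne0$. The $+$ component of (\ref{last}) now excludes $\ell_j=0$, so the first condition of (\ref{exc}) holds.

The same component shows that $\lambda_j$ is affine in $t$ when $\ell_{j+}\ne0$, and that $\lambda_j\equiv0$ requires $\eta_+=-\ii\ell_{j+}$. So some $\lambda_j$ is a nonzero affine function. By the third component of (\ref{last}), $s$ is a quotient of two affine functions. It vanishes at infinity and is continuous on $I$. Hence $s=c/(t-t_0)$ with $t_0\notin I$.
\end{proof}

The directions with $\beta=0$ are simpler. The next statement is a continuous-time, linearized counterpart of the analysis with known rotation in \cite{Mar14}.

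\begin{theorem}\label{zero}
If the features are not coplanar, the elements of $\cN$ with $\beta=0$ are exactly those given by
\begin{equation}\label{sim}
\xi=\sigma x+\phi\times x+\rho_0,\qquad m_j=\sigma\ell_j+\phi\times\ell_j+\rho_0+n_j,
\end{equation}
where $\sigma,\phi,\rho_0,n_j$ are constant, $(\sigma,\phi\times g,\alpha)\in\cE$, and $n_j\times p_j(t)=0$ for all $t\in I$.
\end{theorem}

\begin{proof}
If $\beta=0$, then $\phi$ is constant. For two instants $t,t'$, (\ref{vis}) gives
\begin{equation}\label{diff}
\rho(t')-\rho(t)=\lambda_j(t)p_j(t)-\lambda_j(t')p_j(t').
\end{equation}
So $\rho(t')-\rho(t)$ lies in the span of $p_j(t)$ and $x(t')-x(t)$ for every $j$. The features are not coplanar, so it equals $\sigma(t,t')(x(t')-x(t))$ for a scalar $\sigma(t,t')$.

Fix $t$, and let $x(t')$ and $x(t'')$ differ from $x(t)$. Some feature $\ell_j$ lies off a plane containing these three points. For this feature (\ref{diff}) gives $\sigma(t,t')=\lambda_j(t)=\sigma(t,t'')$. Hence $\rho=\sigma x+\rho_0$ with constant $\sigma,\rho_0$. This also holds when $x$ is constant.

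Define $n_j$ by (\ref{sim}). Then (\ref{vis}) reads $n_j=(\lambda_j-\sigma)p_j$, and (\ref{imu}) reads $\sigma\ddot x+\phi\times g=-R\alpha$. The same two equations prove the converse.
\end{proof}

\begin{theorem}\label{main}
Let the features be non-coplanar, and consider any motion. Then $\cN$ is spanned by the directions (\ref{sim}), together with (\ref{extra}) if the motion is exceptional.

Let $k$ be the number of features that lie on a line containing the whole path. Let $\varepsilon=1$ if the motion is exceptional, and $\varepsilon=0$ otherwise. Then
\begin{equation}
\dim\cN=\begin{cases}4+\dim\cE+k+\varepsilon,& x\text{ not constant},\\ 3+\dim\cE+N+\varepsilon,& x\text{ constant}.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{gyro}, the linear map $\beta:\cN\to\mathbb R^3$ has rank $\varepsilon$. Theorem \ref{zero} parameterizes its kernel by $\rho_0$, $\phi\cdot g$, an element of $\cE$, and the $n_j$. The vector $n_j$ ranges over a line if $\ell_j$ is counted in $k$, and is zero otherwise.

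If $x$ is not constant, the function $\rho=\sigma x+\rho_0$ determines $\sigma$ and $\rho_0$, so the parameterization is injective. If $x$ is constant, then $k=N$. The parameterization then has the one-dimensional kernel $\phi=\alpha=0$, $\rho_0=-\sigma x$, $n_j=-\sigma p_j$.
\end{proof}

\begin{corollary}\label{cor}
(a) If the features are not coplanar and the path is not contained in a line, then the gyroscope bias is observable, and $\cN=\cN_0$ if and only if $\cE=0$.

(b) For almost every placement of four features, the gyroscope bias is observable along every motion.
\end{corollary}

\begin{proof}
In (a), $k=\varepsilon=0$. For (b), fix $(x_*,\eta)$ and take $e_3=g$. The first condition of (\ref{exc}) reads $(\kappa-\ii)(\ell-x_*)_+=\eta_+$ and $\kappa(\ell-x_*)_3=\eta_3$. It confines $\ell$ to a set of dimension at most one. So the quadruples that satisfy it for some $(x_*,\eta)$ form a semialgebraic subset of $\mathbb R^{12}$ of dimension at most $6+4=10$.
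\end{proof}

\section{LOWER BOUNDS FOR VINS}

We now show that three features cannot replace four in Corollary \ref{cor}, whatever triangle they form.

\begin{theorem}\label{three}
Let $\ell_1,\ell_2,\ell_3$ be non-collinear. For almost every $x_0$ there is an analytic motion on a short interval, starting at $x_0$, such that:
\begin{itemize}
\item[(i)] the features have positive depth and linearly independent bearings throughout;
\item[(ii)] the gyroscope bias is unobservable;
\item[(iii)] $\cE=0$, and the path is not contained in a line.
\end{itemize}
In particular, adding any visible feature off the plane of $\ell_1,\ell_2,\ell_3$ gives $\cN=\cN_0$ along the same motion.
\end{theorem}

\begin{proof}
Take $x_0$ off the plane of the features and such that (\ref{hom}) has only the zero solution. The time derivative of (\ref{vis}) is
\begin{equation}\label{rate}
\dot\lambda_jp_j+u\times p_j+w=\lambda_j\dot x\qquad(j=1,2,3).
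\end{equation}
For $x$ near $x_0$, this determines $(\dot\lambda,u,w)$ linearly from $\dot x$.

Let the $\lambda_j$ be distinct. Then the map $\dot x\mapsto u$ is invertible. Indeed, choose nonzero $c_1,c_2,c_3$ with $\sum c_j=\sum c_j\lambda_j=0$. If $u=0$, then $\sum c_j\dot\lambda_jp_j=0$, so $\dot\lambda=0$. Then $w=\lambda_j\dot x$ for all $j$, and $\dot x=0$. Thus (\ref{rate}) is equivalent to
\[
\dot x=Vu,\qquad w=Wu,\qquad\dot\lambda=\Lambda u,
\]
where $V,W,\Lambda$ are matrices analytic in $(x,\lambda)$, and $V$ is invertible. Adding a constant $\mu$ to every $\lambda_j$ preserves $V$ and replaces $W$ by $W+\mu V$.

\emph{Choice of $\lambda(0)$ and of the direction of $u(0)$.} Work at $x=x_0$. The inner product of (\ref{rate}) with $q=p_1\times p_2$ gives
\[
(W-\lambda_jV)^Tq=q\times p_j\qquad(j=1,2).
\]
These two vectors span $q^\perp$. So the cubic form $\Delta(z)=\det(z,V^Tz,W^Tz)$ is nonzero at $q$. It does not depend on $\mu$.

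Choose a real $z$ with $\Delta(z)\ne0$ and $z\times g\neq0$. Then $\det(z,V^Tz,g)$ and $\det(z,W^Tz,g)$ are not both zero. After a suitable shift $\mu$, the matrix $W$ is invertible and $\det(z,W^Tz,g)\ne0$. This fixes $\lambda(0)$. The last determinant is the value of the quadratic form $u\cdot W^{-1}(u\times g)$ at $u=W^Tz$. Hence we can choose $u=u(0)$ with
\begin{equation}\label{generic}
\Delta(u)\ne0,\qquad u\cdot W^{-1}(u\times g)\ne0,\qquad u\cdot g\neq0 .
\end{equation}

\emph{The differential equation.} Denote $Q(x,\lambda,u)=\dot Wu+u\times Vu$, where $\dot W$ is computed from $\dot x=Vu$ and $\dot\lambda=\Lambda u$. It is quadratic in $u$. Consider the following system in $(x,\lambda,\phi,u,F,R)$, with a scalar $\theta$ still to be chosen:
\begin{equation}\label{ode}
\begin{gathered}
\dot x=Vu,\qquad\dot\lambda=\Lambda u,\qquad\dot\phi=u,\qquad W\dot u=F-\phi\times g-Q,\\
\dot F=\Omega\times F,\qquad\dot R=[\Omega]R,\qquad\Omega=\frac{u\times\dot u}{|u|^2}+\theta u .
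\end{gathered}
\end{equation}
The quantity $\Psi=u\cdot\dot u$ is a function of the state. Its derivative is $\Psi_0+\theta\Psi_1$, where $\Psi_0$ is analytic in the state and $\Psi_1=u\cdot W^{-1}(u\times F)$. Where $\Psi_1\ne0$, set $\theta=-\Psi_0/\Psi_1$. Then (\ref{ode}) is an analytic differential equation that conserves $\Psi$.

Take a solution with $\Psi=0$. The pair $(R,x)$ solves (\ref{model}) for an analytic input. Since $\dot u=\Omega\times u$, the vectors $\beta=-R^Tu$ and $\alpha=-R^TF$ are constant. Define $\rho$ by $\dot\rho=Wu-u\times x$. The equation for $\dot u$ says that $F$ agrees with (\ref{defs}). By (\ref{rate}), $m_j=\rho+\phi\times\ell_j+\lambda_jp_j$ is constant. So we obtain an element of $\cN$ with $\beta\ne0$.

\emph{The remaining initial values.} Let $Q_3$ be the derivative of $Q$ with respect to $(x,\lambda)$ in the direction $(Vu,\Lambda u)$. It is cubic in $u$. Denote $b=u\times g+Q_3$ at $t=0$. By (\ref{generic}), after scaling $u(0)$ down we have $u\cdot W^{-1}b\ne0$. Since $\Delta(u)\ne0$, the vectors $y$ with
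\[
u\cdot y=0,\qquad u\cdot(Wy+b)=0
\]
form a line, and $u\cdot Vy$ is not constant on this line.

For such a $y$, choose $F(0)$ with $u\times F=Wy+b$. Since $u\cdot g\neq0$, we may add a multiple of $u$ to $F(0)$ so that $F-Q$ is horizontal. Then choose $\phi(0)$ with $\phi\times g=F-Q$. At $t=0$ we now have
\[
\dot u=0,\qquad\Psi=0,\qquad\Psi_1=u\cdot W^{-1}b\ne0 .
\]
The $p_j$ are linearly independent, so $R(0)$ can be chosen to give all of them positive depth. The solution exists on a short interval and satisfies (i) and (ii).

\emph{Proof of (iii).} Differentiating the equation for $\dot u$ at $t=0$ gives $W\ddot u=\theta(Wy+b)-b$. Since $u\cdot\ddot u=\dot\Psi=0$ there, we get $\theta(0)=1$. Hence $\Omega(0)=u(0)$ and $\ddot u(0)=y$. From $\dot x=Vu$ and $\dot u(0)=0$,
\[
\dddot x(0)=Vy+(\text{a vector independent of }y).
\]
So $\Omega\cdot\dddot x\ne0$ at $t=0$ for all but one $y$ on the line. The direction of the line is orthogonal to $u$, and $V$ is invertible. So also $\dot x\times\dddot x\ne0$ at $t=0$ for all but at most one $y$. Choose $y$ with both properties. Then the path is not straight, and $\cE=0$ by Lemma \ref{excite} and (\ref{generic}). The last assertion is Corollary \ref{cor}(a).
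\end{proof}

Deleting a feature preserves an unobservable direction. So the same motions have an unobservable gyroscope bias with one or two features. With two, the hypothesis of \cite{Li} holds at every instant. This does not contradict \cite{Li}, since a different input would reveal the direction.

Nor can non-coplanarity be replaced by any lower bound on $N$. The visual ambiguities in the next theorem are classical: (a) is the first-order form of the ambiguity of a moving plane,\up{LH} and (b) corresponds to the flex of a bipartite framework on a conic.\up{BR} We show that the IMU does not remove them.

\begin{theorem}\label{planar}
(a) Let any number of features lie on a vertical wall. If the IMU moves at constant nonzero velocity normal to the wall and $R^Tg$ is constant, then the gyroscope bias is unobservable.

(b) For any number of features on a circle, there is a motion along an arc of that circle with $\cE=0$ and $\cN\ne\cN_0$.
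\end{theorem}

\begin{proof}
Let $q$ be a unit normal of the plane of the features.

(a) Choose the origin on the wall so that $x=s(t)q$, with $\dot s=v$ constant. Both $g$ and $\ell_j$ are parallel to the wall, so $g\times\ell_j=\kappa_jq$ for constants $\kappa_j$. Take
\[
\phi=sg+2v^2q,\qquad\rho=0,\qquad m_j=\kappa_j\ell_j+2v^2q\times\ell_j .
\]
Then (\ref{vis}) holds with $\lambda_j=\kappa_j$. Also $u=vg$ and $F=2v^2g\times q+2v^2q\times g=0$. So (\ref{imu}) holds with $\alpha=0$ and $\beta=-vR^Tg\ne0$.

(b) Put the origin at the center. Start at a point of the circle other than the features, looking at the center, so that all depths are positive. On a short interval, let
\[
x=e^{t[q]}x(0),\qquad R=e^{t[q]}e^{t[\dot x(0)]}R(0).
\]
Take $\phi=0$, $\rho=q\times x$ and $m_j=-q\times\ell_j$. The vector $m_j-\rho=-q\times(\ell_j+x)$ is parallel to $p_j$, because $|\ell_j|=|x|$. Also $F=\ddot\rho=-\dot x$, and $\alpha=R^T\dot x$ is constant and nonzero. So this direction lies in $\cN\setminus\cN_0$.

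Finally $\Omega=q+\dot x$. Thus $\Omega\cdot\dddot x=-|\dot x|^2\neq0$, and $\Omega\cdot g$ is not identically zero. By Lemma \ref{excite}, $\cE=0$.
\end{proof}

\section{OBSERVABILITY OF LINS}

For LINS the corresponding question is elementary. We say that the rotation has a \emph{fixed axis} if $Ry$ is constant for some constant $y\ne0$.

\begin{theorem}
With two or more features, $\cN=\cN_0$ along every LINS motion whose rotation has no fixed axis. With one feature, there is such a motion along which the gyroscope bias is unobservable.
\end{theorem}

\begin{proof}
With two features, (\ref{vis}) gives $m_1-m_2=\phi\times(\ell_1-\ell_2)$. So $u$ is parallel to $\ell_1-\ell_2$. It is continuous and has constant length, so $u=-R\beta$ is constant, and $\beta=0$. Then $\phi$ and $\rho$ are constant. Hence $R\alpha=-\phi\times g$ is constant, so $\alpha=0$ and $\phi\times g=0$.

Now put a single feature at the origin, and hold the IMU below it at $x=g$. Let $u_0$ be a horizontal unit vector, and let $R=e^{t[g]}e^{t[u_0]}$. Denote $u=e^{t[g]}u_0=Ru_0$. The direction of $\Omega=g+u$ varies, so there is no fixed axis. Take $\phi=u\times g$ and $\rho=m_1=0$. Then $\dot\phi=u$ and $\dot u=-\phi$, so
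\[
F=\dot u\times x+\phi\times g=0 .
\]
Thus (\ref{imu}) and (\ref{vis}) hold with $\lambda_1=0$, $\alpha=0$ and $\beta=-u_0\ne0$.
\end{proof}

\end{document}
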